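# THE OPTIMAL SUPERLINEAR EXPONENT OF NEWTON-LIKE METHODS FOR SMOOTHING LIPSCHITZ OPERATORS IN HILBERT SPACE AND ALMOST ALL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $x-K(x)=y$ in a Hilbert space $X$, where $K$ is Lipschitz from $X$ into a subspace whose embedding has singular values $j^{-\alpha}$. Neither differentiability nor semismoothness is assumed. Let $\theta=\min\{\alpha,1/2\}$. We construct a randomized Newton-like method that evaluates $K$ at no more than three points per round. For almost every $y$, with respect to Gaussian measures with polynomially decaying variances, its error after $k$ rounds is almost surely at most $k^{-(\theta-o(1))k}$. If $I-K$ is strongly monotone, this holds globally, with a bound in probability that is uniform over the spectral Galerkin discretizations. In general it holds near every solution, given a locally contracting frozen iteration, and such an iteration exists for almost every $y$. If $\dim X=\infty$, no method has a larger exponent on this class, even with polynomially many values and derivatives of $K$ per round.

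2020 *Mathematics Subject Classification*: 65J15, 47J25, 49M15, 65Y20.

*Key words and phrases*: Newton-like method, non-differentiable operator, Hilbert space, mesh independence, superlinear convergence, Gaussian measure.

## 1. Introduction

This paper asks how fast one can approximate a solution $x^*$ of

$$F(x):=x-K(x)=y\tag{1}$$

when the operator $K$ is Lipschitz but nothing is known about its derivative.

Argyros [3] unified the local and semilocal theory of the Newton-like methods

$$x_{t+1}=x_t-A(x_t)^{-1}(F(x_t)-y)\tag{2}$$

by means of general majorizing functions for $F'$ and $A$, with mesh refinement and projection methods in view. His theory admits a non-differentiable Lipschitz term [3, Remark 1(c)], but the bounds are then only linear. In the worst case this cannot be helped, even for scalar contractions [18].

The known superlinear theorems for non-smooth equations assume semismoothness or a related approximation property [2], [5], [11], [16], [17]. Slanting functions exist for every Lipschitz operator [5], but the general construction uses the unknown solution. The mesh-independence principles of [1], [8] also need smoothness or semismoothness. We show that, for almost every $y$, compactness can replace all hypotheses on the derivative, and we determine the resulting exponent.

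Let $X$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and orthonormal basis $e_1,e_2,\dots$. If $X$ is finite-dimensional, basis indices stop at $\dim X$. Let $P_n$ be the orthogonal projection onto $X_n=\operatorname{span}\{e_j:j\le n\}$, and let $Q_n=I-P_n$, so that $Q_0=I$.

Fix $\alpha>0$. Let $V\subseteq X$ be the Hilbert space with orthonormal basis $\hat e_j=j^{-\alpha}e_j$, inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Then

$$\|u\|\le|u|,\qquad \|Q_nu\|\le n^{-\alpha}|u|\qquad(u\in V,\ n\ge1).\tag{3}$$

Our standing hypothesis is that $K:X\to V$ and

$$|K(x)-K(z)|\le L\|x-z\|\qquad(x,z\in X).\tag{4}$$

"Almost every $y$" refers to the law $\mu$ of

$$y=\bar y+\sigma\sum_j j^{-\nu}\xi_je_j.\tag{5}$$

Here the $\xi_j$ are independent standard normal variables, and $\bar y\in X$, $\sigma>0$, $\nu>1/2$ are arbitrary. The method does not depend on $\bar y,\sigma,\nu$.

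A *round* is a batch of evaluations at points chosen simultaneously, and $x^{(k)}$ is the approximation available after $k$ rounds. With at most three evaluations per round we obtain, almost surely for large $k$,

$$|x^{(k)}-x^*|\le\Big(\frac{(\log k)^6}{k^{\theta}}\Big)^{k},\qquad \theta=\min\{\alpha,\tfrac12\}.\tag{6}$$

Theorem 1 proves this for strongly monotone $F$, with constants independent of the dimension. Theorem 2 proves it locally, at every solution, under (4) alone, using a locally contracting frozen iteration as a safeguard. Theorem 3 shows that $\theta$ is optimal when $\dim X=\infty$. We know of no earlier superlinear rate for this class of infinite-dimensional equations. The results are asymptotic and assume exact arithmetic, and the constants are not tuned for computation.

## 2. Semilocal convergence analysis

In addition to (4), assume that for some $v\in[0,1)$,

$$\langle K(x)-K(z),x-z\rangle\le v\|x-z\|^2\qquad(x,z\in X).\tag{7}$$

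This covers contractions, and Remark 1(a) treats contractions given only on a ball. In this section $C,c$ denote positive constants depending only on $\alpha,L,v$. "Large $l$" means beyond a threshold that may also depend on $\sigma,\nu$. For an operator $T$ on $V$, we write $|T|$ for its norm and $|T|_2$ for its Hilbert–Schmidt norm.

Put $\omega=(1-v)/(1+L)^2$. Zarantonello's map $x\mapsto x-\omega(F(x)-y)$ is a contraction of $X$ with constant $(1-\omega(1-v))^{1/2}$. Hence $F$ is bijective. By (4) and (7), $F^{-1}$ has Lipschitz constant $1/(1-v)$ and

$$\langle F^{-1}(y)-F^{-1}(y'),y-y'\rangle\ge\omega\|y-y'\|^2.\tag{8}$$

For $x,z\in y+V$ we have

$$|F(x)-F(z)|\le(1+L)|x-z|,\qquad |x-x^*|\le C|F(x)-y|.\tag{9}$$

The second inequality follows from $x-x^*=F(x)-y+K(x)-K(x^*)$.

We call $|F(x)-y|$ the *residual*. For $0<\varepsilon\le1/2$, take $\lceil C\log(1/\varepsilon)\rceil$ steps of the contraction and then one step $x\mapsto y+K(x)$. By (4) and (9), this multiplies the residual by at most $\varepsilon$. We call this procedure the *safeguard*.

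**The method.** Starting from the point $y$, use the safeguard to reach a residual at most $h_*=1$. Then run stages $l=l_0,l_0+1,\dots$, where $l_0\ge2$ is such that $l^5\le2^{\theta l/2}$ for all $l\ge l_0$.

Each stage receives a point $x_0$ and a bound $h_0$ for its residual, with $h_0=h_*$ in the first stage. Put

$$n=2^l,\qquad q=l^5n^{-\theta},\qquad \eta=q/l^2,\qquad h_t=q^th_0\quad(t\ge0).\tag{10}$$

Then $2/n\le q\le n^{-\theta/2}\le1/2$. The stage produces points $x_1,\dots,x_n$ with residuals at most $h_1,\dots,h_n$, and it passes on $x_n$ and $h_n$. In particular, the numbers $h_t$ are not random.

For $1\le t<n$, let $t^-$ be the integer obtained by changing the last binary digit 1 of $t$ to 0. Put $\mathcal A(t)=\{t,t^-,t^{--},\dots,0\}$ and $\mathcal A(0)=\{0\}$. Each $\mathcal A(t)$ has at most $l+1$ elements. The intervals $[u^-,u]$, $1\le u<n$, sorted by length, form $l$ families of disjoint intervals.

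Let $\mathcal H$ be the space of bounded operators $T$ on $V$ with $T=TP_n$, under the norm $|\cdot|_2$. Set $W_0=\dots=W_{n-1}=0\in\mathcal H$. For $t=0,\dots,n-1$ do the following.

1. Draw an independent standard Gaussian vector $Z_t$ of $(X_n,|\cdot|)$. With $B_t=\sum_{u\in\mathcal A(t)}W_u$, put
$$r_t=\tfrac12[F(x_t+h_tZ_t)+F(x_t-h_tZ_t)]-y,\qquad \hat x=x_t-(I+B_t)r_t.\tag{11}$$

2. If $|F(\hat x)-y|\le h_{t+1}$, put $x_{t+1}=\hat x$.

3. Otherwise the iteration *fails*. Apply the safeguard to $x_t$ to get $x_{t+1}$ with residual at most $h_t/n$. For each $u\in\mathcal A(t)$, update
$$W_u\leftarrow W_u+\eta\,(p,\cdot)\,g,\qquad p=\frac{P_nr_t}{\max\{h_t,|P_nr_t|\}},\quad g=\frac{\hat x-x_{t+1}}{|\hat x-x_{t+1}|}.\tag{12}$$

Thus (11) is a step of type (2), with an averaged residual and with $I+B_t$ in place of $A(x_t)^{-1}$.

The value $F(\hat x)$ is computed in the same round as the two values $F(\hat x\pm h_{t+1}Z_{t+1})$, which are discarded in case of failure. A stage therefore needs one initial round, one round per iteration, and at most $Cl$ further rounds per failure. We let $x^{(k)}$ be the last iterate completed within $k$ rounds.

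By (9) and $1/n\le q/2$,

$$\begin{gathered}|x_t-x^*|\le Ch_t\quad\text{for all }t,\\ |x_{t+1}-x^*|\le Ch_t/n,\quad|\hat x-x_{t+1}|\ge cqh_t\quad\text{at a failure.}\end{gathered}\tag{13}$$

**THEOREM 1.** *Assume (4) and (7). Then:*

(i) *For every $y$, the method is well defined and $x^{(k)}$ converges at least R-linearly to the unique solution $x^*$ of (1).*

(ii) *Let $y$ have the law $\mu$ and let $\delta>0$. With probability at least $1-\delta$, the bound (6) holds for all $k\ge k_0$. Here $k_0$ depends only on $\alpha,L,v,\sigma,\nu,\delta$ and an upper bound for $|K(\bar y)|$. In particular, for almost every $y$, (6) holds almost surely for all large $k$.*

The proof rests on two lemmas. The first provides slowly varying linear models of $K$ near $x^*$. The second shows that the updates (12) can follow them. Put

$$\Lambda^2=\sum_{j\le n}j^{-2\alpha},\qquad\text{so that}\quad 1\le\Lambda^2\le Cl\,n^{1-2\theta}.\tag{14}$$

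Let $Z$ denote a standard Gaussian vector of $(X_n,|\cdot|)$. The case $d>0$ of the first lemma is needed in Section 3.

**LEMMA 1.** *Let $K$ satisfy (4), let $Q_dK$ satisfy (7) for some $d\ge0$, and let $h_*\le1$. Put $x^*=(I-Q_dK)^{-1}(y)$. For large $l$, and for $y$ outside a set of $\mu$-measure at most $C/l^2$, there are $T_0,\dots,T_{n-1}\in\mathcal H$ such that $|T_tb|\le C\|b\|$ for all $b$, and*

$$|T_0|_2^2+\sum_{u=1}^{n-1}|T_u-T_{u^-}|_2^2\le l^3\Lambda^2,\tag{15}$$

$$\sum_{t<n}\Big(\mathbb E_Z\,\varphi_t(Z)^2+\sum_{i\le n}2^{-i}\varphi_t(\hat e_i)^2\Big)\le l^2\Lambda^2,\tag{16}$$

*where*
$$\varphi_t(b)=\big|h_t^{-1}[K(x^*+h_tb)-K(x^*)]-T_tb\big|.$$
*If $d=0$, then also $|(I-T_t)^{-1}|\le C$.*

*Proof.* We linearize the solution operator, whose argument has a known law, and then return to $K$. Put $\Phi=I-Q_dK$ and $U=K\circ\Phi^{-1}$. Then $U:X\to V$ has Lipschitz constant $L/(1-v)$, and $\Phi^{-1}=I+Q_dU$ satisfies (8).

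*Step 1: a martingale.* Put $m=n^{\lceil1/\alpha\rceil}$ and $\tau_t=n^3h_t$. For $l>l_0$ we have $h_0\le2^{-n/2}$, so $\tau_0\le\sigma m^{-\nu}$ for large $l$. We may therefore realize $y$ as a sum of independent Gaussian vectors,
$$y=y_0+\sum_{t\ge0}\gamma_t,$$
where $\gamma_t$ is centered with covariance $(\tau_t^2-\tau_{t+1}^2)P_m$ in $X$. Put $y_t=y_0+\sum_{i<t}\gamma_i$.

Let $U_t(z)=\mathbb E\,U(z+\tau_t\xi)$, where $\xi$ is standard Gaussian in $(X_m,\|\cdot\|)$. This map is smooth along $X_m$. Denote its derivative in those directions by $U_t'(z):X_m\to V$, and put
$$J_t=U_t'(y_t),\qquad M_t=I+P_mQ_dJ_t:X_m\to X_m.$$
Then $|J_ta|\le C\|a\|$, and $(J_t)$ is a martingale because $U_t(z)=\mathbb E\,U_{t+1}(z+\gamma_t)$.

Averaging and differentiating (8) gives $\langle M_ta,a\rangle\ge\omega\|a\|^2$. Hence $M_t^{-1}$ is bounded by $C$ in the norm $\|\cdot\|$. Since $M_t^{-1}=I-P_mQ_dJ_tM_t^{-1}$, the same is true in the norm $|\cdot|$. Define
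$$T_t=J_tM_t^{-1}P_n.$$
Then $|T_tb|\le C\|b\|$.

If $d=0$, then $I-P_nT_t=P_nM_t^{-1}$ on $X_n$, and $\langle M_t^{-1}b,b\rangle\ge\omega\|M_t^{-1}b\|^2\ge c\|b\|^2$. It follows that
$$(I-T_t)^{-1}=I+T_t\big[(I-P_nT_t)|_{X_n}\big]^{-1}P_n$$
has norm at most $C$ on $V$.

*Step 2: increments in moving directions.* Let $\zeta$ be either a copy of $Z$ independent of all the above, or one of $\hat e_1,\dots,\hat e_n$. In each case
$$\mathbb E|T\zeta|^2\le|T|_2^2\quad(T\in\mathcal H),\qquad \mathbb E\|\zeta\|^2\le\Lambda^2,\qquad \mathbb E\|\zeta\|^3\le Cn^{3/2}.$$
Let $\mathcal F_t$ be generated by $\zeta,y_0,\dots,y_t$, and put $a_t=M_t^{-1}\zeta$.

If $b\in X_m$ is square integrable and $\mathcal F_u$-measurable, then $(J_tb)_{t\ge u}$ is a martingale in $V$. Its increments are orthogonal. For non-overlapping integer intervals $[s_i,t_i]\subseteq[u,\infty)$ we thus get

$$\sum_i\mathbb E|(J_{t_i}-J_{s_i})b|^2\le C\,\mathbb E\|b\|^2.\tag{17}$$

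Let $\mathcal E$ be the supremum of $\sum_i\mathbb E|(J_{t_i}-J_{s_i})a_{s_i}|^2$ over non-random families of non-overlapping integer intervals with $0\le s_i<n$ and $s_i<t_i$. Such a family has at most $n$ members, so $\mathcal E<\infty$. We claim that

$$\mathcal E\le C\Lambda^2.\tag{18}$$

The identity $a_u-a_{u^-}=-M_u^{-1}P_mQ_d(J_u-J_{u^-})a_{u^-}$ gives

$$|a_u-a_{u^-}|\le C|(J_u-J_{u^-})a_{u^-}|.\tag{19}$$

Put $b_u=Q_n(a_u-a_{u^-})$. By (3), (19) and the splitting of the intervals $[u^-,u]$ into $l$ families,
$$\sum_{u=1}^{n-1}\mathbb E\|b_u\|^2\le Cl\,n^{-2\alpha}\mathcal E.$$

Now decompose
$$a_s=P_na_s+Q_na_0+\sum_{u\in\mathcal A(s)\setminus\{0\}}b_u,$$
and estimate the contribution of each part to the sum defining $\mathcal E$.

Since $\zeta$ is independent of the operators $J_t$, the first part satisfies
$$\mathbb E|(J_t-J_s)P_na_s|^2\le\mathbb E|(J_t-J_s)P_nM_s^{-1}P_n|_2^2\le C\sum_{j\le n}\mathbb E|(J_t-J_s)\hat e_j|^2.$$
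By (17) with $b=\hat e_j$, it contributes at most $C\Lambda^2$. So does the second part, by (17) with $b=Q_na_0$.

The third part has at most $l$ terms. Apply the Cauchy–Schwarz inequality, and then (17) for each $b_u$ and the intervals with $s_i\ge u$. The contribution is at most $Cl\sum_u\mathbb E\|b_u\|^2$. Altogether,
$$\mathcal E\le C\Lambda^2+Cl^2n^{-2\alpha}\mathcal E,$$
which proves (18) for large $l$.

Take $\zeta=Z$. We have $(T_u-T_{u^-})Z=(J_u-J_{u^-})a_{u^-}+J_u(a_u-a_{u^-})$ and $|T_0|_2\le C\Lambda$. By (18) and (19), the left side of (15) has expectation at most $Cl\Lambda^2$.

*Step 3: linearization errors.* Since $q\le n^{-\theta/2}$, there is an integer $\kappa=\kappa(\alpha)\ge1$ with $mn^6q^{2\kappa}\le1/n$. Fix $t<n$, and put $s=t+\kappa$ and
$$w_t=h_t^{-1}[U(y+h_ta_t)-U(y)]-J_ta_t.$$
For every $a$ we have $|U(y+a)-U_s(y_s+a)|\le C(\|y-y_s\|+\sqrt m\,\tau_s)$. Hence $w_t$ differs from
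$$\int_0^1[U_s'(y_s+\lambda h_ta_t)-J_t]a_t\,d\lambda$$
by a vector of mean square at most $Cm\tau_s^2/h_t^2\le C/n$.

Given $\mathcal F_t$, the vector $y_s-y_t$ is Gaussian with covariance $(\tau_t^2-\tau_s^2)P_m$, and $\tau_s\le\tau_t/2$. A shift by $\lambda h_ta_t$ changes its law by at most $h_t\|a_t\|/\tau_t=n^{-3}\|a_t\|$ in total variation. The squared norm of the integrand is at most $C\|a_t\|^2$. Removing the shift therefore gives
$$\mathbb E|w_t|^2\le2\,\mathbb E|(J_{t+\kappa}-J_t)a_t|^2+C/n.$$
The intervals $[t,t+\kappa]$ form $\kappa$ non-overlapping families. By (18), $\sum_{t<n}\mathbb E|w_t|^2\le C\Lambda^2$.

The point $x'=\Phi^{-1}(y+h_ta_t)$ satisfies
$$x'=x^*+h_t\big(\zeta+Q_mQ_dJ_ta_t+Q_dw_t\big),\qquad K(x')=K(x^*)+h_t(T_t\zeta+w_t).$$
By (3), (4) and $m^{-\alpha}\le1/n$,
$$\varphi_t(\zeta)\le(1+L)|w_t|+C\|\zeta\|/n.$$
Thus the left side of (16) has expectation at most $C\Lambda^2$.

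Divide the left sides of (15) and (16) by their right sides and add them. The sum has expectation at most $C/l^2$. Its conditional expectation given $y$ is therefore at most 1 outside a set of measure $C/l^2$. For every other $y$, some realization of the $T_t$ has all the stated properties. ∎

**LEMMA 2.** *Fix $y$, a solution $x^*$, and a stage with large $l$ in which (13) holds. Let $T_t\in\mathcal H$ be non-random operators with $|T_t|\le C$ and $|(I-T_t)^{-1}|\le C$, for which the left side of (15) is at most $Cl^3\Lambda^2$. Assume that*

$$\sum_{t<n}\mathbb E\,\delta_t\le Cl^{3/2}n^{1-\theta},\qquad\text{where}\quad\delta_t=h_t^{-1}|r_t-(I-T_t)(x_t-x^*)|.\tag{20}$$

*Then the number $f$ of failures in the stage satisfies $\mathbb P(f>n/l^2)\le Cl^{-3/2}$.*

*Proof.* Put $H_t=(I-T_t)^{-1}T_t\in\mathcal H$, so that $I+H_t=(I-T_t)^{-1}$. Define $W_0^*=H_0$ and
$$W_u^*=H_u-H_{u^-}=(I+H_u)(T_u-T_{u^-})(I+H_{u^-})\qquad(1\le u<n).$$
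Then $\sum_{u\in\mathcal A(t)}W_u^*=H_t$. The potential $\Psi=\sum_u|W_u-W_u^*|_2^2$ is initially at most $Cl^3\Lambda^2$, and it changes only at failures.

By (11),
$$\hat x-x^*=(H_t-B_t)P_nr_t-(I+H_t)[r_t-(I-T_t)(x_t-x^*)].$$
At a failure, (13) and $q\ge n^{-1/2}$ therefore give, for large $l$,
$$((H_t-B_t)P_nr_t,g)\ge|\hat x-x_{t+1}|-C(\delta_t+1/n)h_t\ge(cq-C\delta_t)h_t.$$
The denominator of $p$ in (12) lies between $h_t$ and $C(1+\delta_t)h_t$. Adjusting the constants, we obtain
$$((H_t-B_t)p,g)\ge\frac{cq}{1+\delta_t}-C\delta_t\ge cq-C'\delta_t.$$

Since $|p|\le1=|g|$ and $\eta=q/l^2$, the update changes $\Psi$ by at most
$$-2\eta((H_t-B_t)p,g)+(l+1)\eta^2\le-\eta(cq-2C'\delta_t)$$
for large $l$. As $\Psi\ge0$, summing over the failures gives
$$f\le C\Big(\frac{l^5\Lambda^2}{q^2}+\frac1q\sum_{t<n}\delta_t\Big).$$
By (10), (14) and (20), $\mathbb Ef\le Cn(l^{-4}+l^{-7/2})$. Markov's inequality completes the proof. ∎

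*Proof of Theorem 1.* (i) By (13), the update (12) is well defined. An iteration of stage $l$ takes at most $Cl$ rounds and multiplies the residual bound by at most $2^{-\theta l/2}$. Now use (9).

(ii) Fix a large $l$ and a datum $y$ for which Lemma 1, with $d=0$, supplies operators $T_t$. We verify (20). Put $b=P_n(x_t-x^*)/h_t$, so that $|b|\le C$. The terms $\pm T_tZ_t$ cancel in the average (11). Hence (3), (4) and (13) give
$$\delta_t\le Cn^{-\alpha}+\tfrac12[\varphi_t(b+Z_t)+\varphi_t(b-Z_t)].$$

The vector $b$ is independent of $Z_t$. For fixed $b$, the density of $b\pm Z_t$ with respect to the law of $Z$ has $L^2$ norm $\exp(|b|^2/2)\le C$, whatever the dimension. By the Cauchy–Schwarz inequality and (16),

$$\sum_{t<n}\mathbb E\,\delta_t\le Cn^{1-\alpha}+C\sum_{t<n}\big(\mathbb E_Z\varphi_t(Z)^2\big)^{1/2}\le Cn^{1-\alpha}+Cl\sqrt n\,\Lambda.\tag{21}$$

With (14), this proves (20).

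By the two lemmas, stage $l$ has more than $2^l/l^2$ failures with probability at most $Cl^{-3/2}$, taken over $y$ and the random choices of the method. This bound is summable. Also, $|K(y)|\le|K(\bar y)|+L\|y-\bar y\|$. Hence there are $l_1,k_1$, depending only on the listed quantities, such that the following event has probability at least $1-\delta$: stage $l_1$ begins within $k_1$ rounds, and each stage $l\ge l_1$ has at most $2^l/l^2$ failures.

On this event, let $N\le k$ be the number of iterations completed in $k$ rounds. Every stage begun by then has $2^l\le k+2^{l_0}$. For large $k$,
$$k-N\le k_1+1+\sum_{l\ge l_1,\ 2^l\le k+2^{l_0}}(1+C2^l/l)\le Ck/\log k.$$
Thus $\log N!\ge\log k!-(k-N)\log k\ge k\log k-Ck$.

The $i$th iteration lies in a stage with $n\ge i/2$. For $i\le N$ it therefore multiplies the residual bound by at most $C(\log k)^5i^{-\theta}$. By (9),
$$|x^{(k)}-x^*|\le\big(C(\log k)^5\big)^k(N!)^{-\theta}\le\big(C'(\log k)^5k^{-\theta}\big)^k,$$
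which implies (6) for $k\ge k_0$. ∎

**REMARK 1.** (a) In the notation of [3], conditions (4) and (28) of that paper make $K=I-A(x_0)^{-1}(F+G)$ Lipschitz on $\bar U(x_0,R)$ with constant $v=w_1(R)+v_0+w_5(R)$. Suppose that $X$ is a Hilbert space, that $v<1$, and that our condition (4) holds on this ball. Composing $K$ with the nearest-point projection onto the ball gives (4) and (7) on all of $X$. If $\|x_0-K(x_0)-y\|\le(1-v)R$, the solution lies in the ball and solves the original equation. For almost all such $y$, Theorem 1 replaces the linear bounds of [3, Remark 1(c)] by (6).

(b) The Galerkin equations $x-P_NK(x)=P_Ny$ in $X_N$ satisfy (4) and (7) with the same constants. Moreover, $|P_NK(P_N\bar y)|\le|K(\bar y)|+L\|\bar y\|$. Hence one $k_0$ serves for every $N$. This is a mesh-independence principle for operators that need not be semismooth.

(c) Let $\Omega\subset\mathbb R^D$ be a bounded smooth domain. Consider $-\Delta u=\mathcal G(u)+f$ in $X=H_0^1(\Omega)$, where $\mathcal G:H_0^1\to L^2$ is any Lipschitz operator, local or not. Take $K=(-\Delta)^{-1}\mathcal G$ and the basis of Dirichlet eigenfunctions. Weyl's law gives (4) with $\alpha=1/D$. Condition (7) reads
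$$\int_\Omega(\mathcal G(u)-\mathcal G(w))(u-w)\le v\int_\Omega|\nabla(u-w)|^2.$$
The exponent is $1/2$ for $D\le2$ and $1/D$ for $D\ge3$.

(d) Superlinear rates governed by singular values are known for linear equations [20] and, for Broyden-type methods, for differentiable equations [7]. Several of our tools are also borrowed:

- Square summability of linearization errors across scales goes back to Dorronsoro [6]. Hytönen and Naor [9] use Gaussian averages of the derivative for this purpose.
- The decomposition along $\mathcal A(t)$ is the Rademacher–Menshov device.
- The potential in Lemma 2 combines the Frobenius-norm argument of [4] with the perceptron mistake bound [14]. Quasi-Newton updates are treated as online learning in [10].
- Gaussian probing is standard in derivative-free optimization [13], and (5) is a smoothed model in the sense of [19].

## 3. Local convergence analysis

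We now drop (7), so (1) may have many solutions. The safeguard becomes the iteration (2) with a constant isomorphism $A$ of $V$. We require the center condition

$$|x-A^{-1}(F(x)-y)-x^*|\le\rho\,|x-x^*|\qquad\text{for }|x-x^*|\le R,\tag{22}$$

where $\rho<1$ and $R>0$. On this ball, $|x-x^*|\le C_1|F(x)-y|$ with $C_1=|A^{-1}|/(1-\rho)$.

The *local method* starts at a point of the ball and uses this safeguard. It differs from the method of Section 2 in two further ways. First, $h_*$ is a number $2^{-i}$, $i\in\mathbb N$, not exceeding $R/(8C_1)$. Second, an iteration also fails if $|\hat x-x_t|>R/2$.

**THEOREM 2.** *Assume only (4). For almost every $y$, every solution $x^*$ of (1) has the following properties.*

(i) *There are $A,\rho,R$ satisfying (22).*

(ii) *For any such $A,\rho,R$ and any starting point in the ball of (22), the local method is well defined, its iterates remain in that ball, and almost surely (6) holds for all large $k$.*

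*Proof.* Choose $d\ge1$ with $Ld^{-\alpha}\le1/2$. Then $Q_dK$ satisfies (7) with $v=1/2$. Let $\Phi=I-Q_dK$ and $U=K\circ\Phi^{-1}$ as before, and put $\Gamma=I-P_dU$. Then $F=\Gamma\circ\Phi$.

We use the following theorem [15]: a Lipschitz map between separable Hilbert spaces is Gâteaux differentiable almost everywhere for every non-degenerate Gaussian measure. Together with Lemma 1 and the Borel–Cantelli lemma, it gives a Borel $\mu$-null set $\mathcal N_0$ such that, for $z\notin\mathcal N_0$:

- $U$ is Gâteaux differentiable at $z$;
- for each $h_*=2^{-i}$ and all large $l$, the operators of Lemma 1 exist at the point $\Phi^{-1}(z)$.

Let $\mathcal N_1$ be the Borel set of $z\notin\mathcal N_0$ for which $I-P_dU'(z)$ is singular on $X_d$.

The map $\Gamma$ is Lipschitz and sends each translate of $X_d$ into itself. The conditional laws of $\mu$ on these translates are equivalent to Lebesgue measure. By the area formula, a Lipschitz map of a Euclidean space into itself sends null sets, and its set of critical points, to null sets. The set $\Gamma(\mathcal N_0\cup\mathcal N_1)$ is analytic, hence measurable, and Fubini's theorem shows that it is $\mu$-null.

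Fix $y$ outside this set and a solution $x^*$. Then $z=\Phi(x^*)\notin\mathcal N_0\cup\mathcal N_1$. From now on, constants may depend on $x^*,A,\rho,R$.

(i) Put $J=U'(z)$ and $M=I+Q_dJ$. By (8) for $\Phi^{-1}$, the operator $M$ is invertible on $X$. For $b\in X$ we have $\Phi^{-1}(z+sM^{-1}b)=x^*+sb+o(s)$. By (4),
$$K(x^*+sb)=K(x^*)+sT^*b+o(s)\quad\text{in }V,\qquad\text{where }T^*:=JM^{-1}.$$
Since $K$ is Lipschitz, this holds uniformly for $b$ in compact subsets of $X$, and in particular on the unit ball of $V$.

The operator $I-P_dJ$ is block triangular and invertible on $X$, because $z\notin\mathcal N_1$. Hence $I-T^*=(I-P_dJ)M^{-1}$ is invertible on $X$. It is also invertible on $V$, since $(I-T^*)^{-1}=I+T^*(I-T^*)^{-1}$. Thus $A=I-T^*$ satisfies (22) with $\rho=1/2$ and small $R$.

(ii) By induction, $|x_t-x^*|\le C_1h_t\le R/8$. Indeed, the safeguard stays in the ball, and an accepted trial point lies within $5R/8$ of $x^*$. A failure costs at most $Cl$ rounds. At a failure of the new kind, $|\hat x-x_{t+1}|\ge R/4\ge2C_1h_t$. Hence (13) holds.

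For large $l$, take the operators $T_t$ of Lemma 1. The derivation of (21) applies unchanged, so they satisfy (20). It remains to make $I-T_t$ uniformly invertible.

Since $|T^*-T^*P_n|\le Ln^{-\alpha}$, there is $\varepsilon>0$ such that, for large $l$, $|(I-T)^{-1}|\le C$ on the closed convex set
$$\mathcal C=\{T\in\mathcal H:|T-T^*P_n|\le\varepsilon\}.$$
For $d'\le n$, (3) gives
$$|T_t-T^*P_n|\le\sum_{i\le d'}|(T_t-T^*)\hat e_i|+Cd'^{-\alpha}.$$
Fix $d'$ so that the last term is at most $\varepsilon/2$. By (i), $|(T_t-T^*)\hat e_i|\le\varphi_t(\hat e_i)+o(1)$ as $l\to\infty$, uniformly in $t$.

For large $l$, therefore, $T_t\notin\mathcal C$ implies $\varphi_t(\hat e_i)>\varepsilon/(4d')$ for some $i\le d'$. By (16), this happens for at most $Cl^2\Lambda^2\le C'n^{1-\theta}$ indices $t$.

Replace each $T_t$ by its nearest point of $\mathcal C$ in $\mathcal H$. This changes $\delta_t$ only for those indices, and by at most $C$, so (20) persists. The projection is non-expansive and fixes $T^*P_n$, and $|T^*P_n|_2\le L\Lambda$. Hence the left side of (15) stays below $Cl^3\Lambda^2$.

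Lemma 2 now applies. By the Borel–Cantelli lemma, almost surely every large stage has at most $2^l/l^2$ failures. The count at the end of the proof of Theorem 1 gives (6). ∎

## 4. Optimality of the exponent

Consider any method that knows $y$ and learns about $K$ by queries at points of $X$. We require only that the answers be *local*: two operators that agree in a neighborhood of $x$ give the same answer at $x$. Values, derivatives of all orders and generalized derivatives are local.

The method may be randomized and may do unlimited computation between rounds. Its queries and its outputs $x^{(k)}$ are assumed to be measurable.

**THEOREM 3.** *Let $\dim X=\infty$, $L>0$, $0<v<1$, $\theta'>\theta$, $p\ge0$ and $\delta>0$, and let $y$ have the law $\mu$. For every method making at most $(k+1)^p$ local queries in round $k$, there is an operator $K$ satisfying (4) and (7) such that, with probability at least $1-\delta$,*
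$$\|x^{(k)}-x^*\|\ge k^{-\theta'k}\qquad\text{for all large }k.$$

*Proof.* We construct a random operator. Choose $\theta<\gamma<\gamma'<\theta'$ and an integer $b$ with $b(\gamma'-\gamma)>p+2$. For a small $\varepsilon>0$ put
$$\beta_j=\varepsilon j^{-\gamma},\qquad h_1=1,\qquad h_{j+1}=\varepsilon^2j^{-\gamma'}h_j.$$
In this proof, constants $C$ do not depend on $\varepsilon$ or $j$.

*Step 1: the operator.* We distinguish two cases.

- *Case I* ($\alpha\le1/2$): let $E_j=\operatorname{span}\{e_{(j-1)b+1},\dots,e_{jb}\}$.
- *Case II* ($\alpha>1/2$): let $E_j=X_b$ for all $j$.

Identify $E_j$ with $\mathbb R^b$, and let $\pi_j$ be the orthogonal projection onto it. Fix a smooth $\psi:\mathbb R^b\to[0,1]$ that equals 1 on $[-1,1]^b$ and vanishes outside $[-2,2]^b$. Let $\xi_{j,z}$, for $j\ge1$ and $z\in\mathbb Z^b$, be independent and uniform in the unit ball of $(E_{j+1},\|\cdot\|)$. Define
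$$K_j(x)=\beta_jh_j\sum_z\chi_{j,z}\,\psi(\pi_jx/h_j-z)\,\xi_{j,z},\qquad S_j=\sum_{i<j}K_i,\qquad K=\sum_{j\ge1}K_j.$$
In Case I, every $\chi_{j,z}$ is 1. In Case II, $\chi_{j,z}=1$ if $\|S_j'(h_jz)\|\le\sqrt\varepsilon$, and $\chi_{j,z}=0$ otherwise.

We have $\|K_j\|\le C\beta_jh_j$, $\|K_j'\|\le C\beta_j$ and $\|K_j''\|\le C\beta_j/h_j$. The series for $K$ converges uniformly in $V$.

In Case I, orthogonality of the blocks and $\gamma>\alpha$ give
$$|S_j(x)-S_j(x')|^2\le C\sum_ii^{2\alpha}\beta_i^2\|\pi_i(x-x')\|^2\le C\varepsilon^2\|x-x'\|^2.$$

In Case II, $\|S_j''\|\le C\varepsilon/h_j$, so

$$\|S_j'(x)-S_j'(h_jz)\|\le C\varepsilon\qquad\text{if }\|\pi_jx-h_jz\|_\infty\le2h_j.\tag{23}$$

At each $x$, either $K_j'(x)=0$ or $x$ lies in the support of a term with $\chi_{j,z}=1$. In the latter case $\|S_{j+1}'(x)\|\le\sqrt\varepsilon+C\varepsilon$. By induction, $\|S_j'\|\le2\sqrt\varepsilon$ for all $j$. The values lie in $X_b$, where $|\cdot|\le b^\alpha\|\cdot\|$.

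In both cases, for small $\varepsilon$, the maps $S_j$ and $K$ from $X$ to $V$ have Lipschitz constants at most $\min\{L,v,1/2\}$. Thus (4) and (7) hold.

*Step 2: the keys.* Let $u_j$ solve $u=y+S_j(u)$. By the contraction property,

$$\max\{\|u_{j+1}-u_j\|,\|x^*-u_j\|\}\le C\varepsilon h_j\le h_j/2.\tag{24}$$

Let $z_j$ be a lattice point nearest to $\pi_ju_j/h_j$, with a fixed rule for ties. Call $\xi_{j,z_j}$ the $j$th *key*, and call it *active* if $\chi_{j,z_j}=1$. The index $z_j$, the activity of the key and the closed set
$$\Omega_j=\{x:\|\pi_j(x-u_j)\|_\infty\le4h_j\}$$
depend only on $y$ and on the coefficients of levels below $j$. The keys have three properties.

(a) *Changing the $j$th key changes $K$ only on $\Omega_j$.* Measure distance by $\|\pi_j(x-u_j)\|_\infty$. The term $K_j$ changes only within distance $5h_j/2$. In Case I nothing else changes. In Case II, each later level $i$ can enlarge the affected cube, through the numbers $\chi_{i,z}$, by at most $2h_i$. For small $\varepsilon$ we have $2\sum_{i>j}h_i\le h_j$.

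(b) *Fix $y$, a point $x$, and all coefficients except an active $j$th key. Then $\mathbb P(x\in\Omega_{j+1})\le(C\varepsilon j^{\gamma-\gamma'})^b$.* Let $u,u'$ be the values of $u_{j+1}$ for two values $\xi,\xi'$ of the key. By (24), the factor $\psi$ attached to the key equals 1 at both points. With $S_{j+1}$ formed from $\xi$, we thus have
$$u-u'=S_{j+1}(u)-S_{j+1}(u')+\beta_jh_j(\xi-\xi').$$
Hence $\|u-u'\|\ge\frac23\beta_jh_j\|\xi-\xi'\|$.

Moreover, $u-u'\in E_{j+1}$. This is clear in Case II, and in Case I it follows from the triangular form of the equation. The key values for which $x\in\Omega_{j+1}$ therefore form a set of diameter at most $Ch_{j+1}/(\beta_jh_j)=C\varepsilon j^{\gamma-\gamma'}$. This proves (b).

(c) *With probability at least $1-C\varepsilon$, all keys are active.* Only Case II needs proof. For fixed $x\in X_b$, the matrices $S_j'(x)$ form a martingale. Since $\gamma>1/2$, Doob's inequality gives
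$$\mathbb P\Big(\sup_j\|S_j'(x)\|>\sqrt\varepsilon/2\Big)\le\frac C\varepsilon\sum_j\beta_j^2\le C\varepsilon.$$

Let $\phi$ be the Gaussian density of $P_by$. We have $P_by=P_bx^*-K(P_bx^*)$, and $\|K\|\le1$ for small $\varepsilon$. Given the coefficients, the density of $P_bx^*$ at $x$ is therefore at most
$$(3/2)^b\sup_{\|w-x\|\le1}\phi(w).$$
This bound is integrable and depends on neither $K$ nor $\varepsilon$. By Fubini's theorem, $\sup_j\|S_j'(x^*)\|\le\sqrt\varepsilon/2$ with probability at least $1-C\varepsilon$. Then (23) and (24) show that every key is active.

*Step 3: one level per round.* Count the output $x^{(k)}$ as an additional query of round $k+1$. Let $G_k$ be the event that no query of rounds $1,\dots,k$ lies in $\Omega_{k+1}$. The event $G_0$ is certain.

Condition on $y$, on the random choices of the method, and on all coefficients except the $k$th key. The key remains uniform, because $z_k$ is determined by $y$ and the lower levels.

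Suppose that $G_{k-1}$ holds for some value of the key. By (a), locality and induction on the rounds, the answers of the first $k-1$ rounds are the same for every value of the key. Hence so are the queries of the first $k$ rounds. There are at most $Ck^{p+1}$ of them, so (b) gives
$$\mathbb P(G_{k-1}\setminus G_k,\ \text{the }k\text{th key is active})\le Ck^{p+1}(C\varepsilon k^{\gamma-\gamma'})^b.$$
By the choice of $b$, these bounds sum to at most $C\varepsilon$. With (c), all the events $G_k$ hold with probability at least $1-C\varepsilon$, which is at least $1-\delta$ for small $\varepsilon$.

On that event $x^{(k)}\notin\Omega_{k+2}$, and (24) gives
$$\|x^{(k)}-x^*\|\ge h_{k+2}=\varepsilon^{2k+2}((k+1)!)^{-\gamma'}\ge k^{-\theta'k}$$
for large $k$. By Fubini's theorem, some realization of $K$ has the required property. ∎

**REMARK 2.** Let $\dim X=\infty$, and consider the class (4), (7) with almost every right-hand side. By Theorems 1 and 3, the optimal number of rounds for accuracy $\varepsilon$ is, to leading order,
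$$\max\Big\{2,\frac1\alpha\Big\}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
Three values of $K$ per round attain this constant, and polynomially many exact derivatives per round do not lower it. For $\alpha<1/2$ the constant is set by the degree of compactness. For $\alpha>1/2$ it is set by the roughness of $K$, and further compactness does not help.

The total number of evaluations used by our method is optimal up to a factor of three. We have not determined the best constant for that count.
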